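\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{propos}[thm]{Proposition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cG{{\mathcal G}}
\def\cB{{\mathcal B}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\hu{\hat u}
\def\tu{\tilde u}
\def\pc{\psi^{\circ}}
\def\head#1{\medskip\noindent{\bf #1}\ }
\def\done{\hfill$\square$\medskip}

\begin{document}

\centerline{\Large Dual noise, multi-line processes}
\centerline{\Large and the KP-II flow of white noise in the plane}

\vskip1truecm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
We study the stochastic heat equation driven by a white noise $u$ on
$\R^2$. The time-reversal of its stationary solution of slope $\theta$ is
driven by another white noise. This \emph{dual noise} is the continuum
counterpart of the dual points of Ferrari and Martin, and by iteration it
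produces a \emph{multi-line process}. We show that the evolution from line
to line is governed by the Kadomtsev--Petviashvili II equation. When all
lines have slope $\lambda+\frac12$, the recentred noise of line
$\lfloor12\lambda^3t\rfloor$ converges in probability, as
$\lambda\to\infty$, to a global solution of KP-II on the whole plane with
initial condition $u$. The notion of solution is analogous to that of
Killip, Murphy and Visan for KdV: the product of the forward and backward
solutions of the heat equation evolves as prescribed by the Lax pair, with
It\^o and Wick products. The solution maps form a group which preserves
white noise, is continuous in probability and is mixing of all orders. The
solution is unique among processes with white noise marginals whose iterated
dual noises are also solutions.

\head{MSC-class} 60H15 60K35 35Q53 37A25

\section{Introduction}

Burke's theorem has a space-time form. A stationary trajectory of the TASEP
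or of Hammersley's process is a function of a Poisson process of marks. Its
time-reversal is governed by other marks, the \emph{dual points}, and these
are again Poisson \cite{CG,FM}. Ferrari and Martin \cite{FM} feed the dual
points to a second trajectory, the dual points of that one to a third, and
so on. At a fixed time the lines of this \emph{multi-line process} are
independent, and tandem queues turn them into the multiclass invariant
measure. The passage from one line to the next is a measure-preserving
transformation of a two-dimensional noise. Here we treat that
transformation as a dynamics in its own right, and identify it in the
continuum model.

The marks are replaced by a white noise $u$ on $\R^2$, normalized by
$\E u(\chi)^2=2\iint\chi^2$, and the particle system by the It\^o equation
\begin{equation}\label{she}
\psi_y=\psi_{xx}+u\psi .
\end{equation}
The time variable of \eqref{she} is $y$. For each $\theta\in\R$ there is a
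positive solution $\psi_\theta$ such that $v_\theta=\partial_x\log\psi_\theta$
is a stationary solution of the stochastic Burgers equation with mean
$\theta$. It corresponds to the trajectory with a given particle density.
The \emph{dual noise} is
\begin{equation}\label{dual}
\Delta_\theta u=u+2\partial_xv_\theta .
\end{equation}
The maps $\Delta_\theta$ preserve white noise and commute with each other.

For smooth $u$, \eqref{dual} is the Darboux transformation of the heat
operator \cite{Mat}. A formal expansion in $1/\lambda$, familiar from Miwa's
work \cite{Miwa}, gives
\[
\Delta_\lambda u\Big(x+\frac1\lambda,\,y+\frac1{2\lambda^2}\Big)
=u-\frac1{12\lambda^3}\big(u_{xxx}+6uu_x+3\partial_x^{-1}u_{yy}\big)+\dots
\]
So one expects that about $\lambda^3$ lines add up to a unit of time for
the \emph{KP-II equation}
\begin{equation}\label{kp}
(u_t+u_{xxx}+6uu_x)_x+3u_{yy}=0 .
\end{equation}
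For white noise the nonlinear term of the expansion has no meaning. Our main
result, Theorem \ref{main}, is that the conclusion holds nevertheless, once
the slope is shifted by $\frac12$. Put
\begin{equation}\label{Psi}
\Psi_\lambda u(x,y)=\Delta_{\lambda+1/2}\,u
\Big(x+\frac1\lambda,\,y+\frac1{2\lambda^2}\Big).
\end{equation}
Then $\Psi_\lambda^{\lfloor12\lambda^3t\rfloor}u$ converges in probability to
a limit $\Phi_tu$. The maps $\Phi_t$, $t\in\R$, form a group preserving
white noise on $\R^2$, and $\Phi_tu$ solves \eqref{kp} in the sense described
next. Theorem \ref{mix} states that this flow is mixing of all orders.

Since white noise cannot be squared, we express \eqref{kp} through its Lax
pair. Let $w$ be the product of the forward and backward solutions of
\eqref{she} of slope $0$. In particle language, $w$ is the density of an
infinitesimal population of second-class particles, and it determines $u$.
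The Lax pair turns \eqref{kp} into an equation for $w$ whose terms can all be
defined, by It\^o integration and Wick ordering. This is the equation we
solve. The solution is unique among processes with white noise marginals
whose iterated dual noises also solve it. We do not claim that $\Phi_tu$ is
a limit of classical solutions with mollified data, and we prove continuity
of $t\mapsto\Phi_tu$ only in probability.

For KdV, invariance of white noise was proved on the circle by Quastel and
Valk\'o \cite{QV} and on the line by Killip, Murphy and Visan \cite{KMV}.
Mixing for KdV was conjectured in \cite{KMV} and is the subject of
\cite{Mix}. We take two ideas from \cite{KV,KMV}: approximation by commuting
flows, and the formulation of the equation through a diagonal Green's
function, of which $w$ is the analogue. For KP-II, Bourgain \cite{Bou}
proved well-posedness in $L^2$; see \cite{HHK} for the critical space
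$\dot H^{-1/2,0}(\R^2)$ and \cite{HST} for periodic data below $L^2$. White
noise on $\R^2$ has no decay and no periodicity, and is not locally in
$H^{-1}$. We know of no earlier construction of the dynamics for it.

On the probabilistic side, the Brownian form of Burke's theorem at positive
temperature is due to O'Connell and Yor \cite{OY}. The joint law of the
$v_\theta$ at a fixed time was found in \cite{GRSS}, and on the circle in
\cite{CGS}, by applying the Ferrari--Martin method to a discretization. The
reversed noise is part of the definition of energy solutions \cite{GP}; see
also \cite{DGR}. Darboux transformations underlie the multi-layer heat
equation of \cite{OW}, and related transformations of Brownian last-passage
percolation appear in \cite{DV}. Burke-type theorems have been used to
produce invariant measures for discrete integrable systems in one space
dimension \cite{FNRW,CS}. The KP equation satisfied by distribution functions
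in the KPZ class \cite{QR} is a different connection: here it is the noise
itself that evolves.

Because the $\Psi_\lambda$ commute and preserve the measure, convergence
reduces to the expansion of a single step with error $o(\lambda^{-3})$. Such
an expansion has large oscillating terms, which we remove by two averages.
Terms involving the newly added line are averaged over many lines, using
their independence. Terms involving only the old line are averaged in $y$,
by the Kipnis--Varadhan inequality. One term is too large for either method.
By \eqref{dual} it is a telescoping sum plus a backward It\^o integral, once
its very long waves have been separated off.

Section \ref{sdual} develops the dual noise and the multi-line process. In
Section \ref{sflow} we define solutions and deduce the main theorem from the
one-step expansion, which is proved in Section \ref{sstep}. Section
\ref{smix} treats mixing.

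To summarize, the paper
(i) constructs the multi-line process directly for the stochastic heat
equation;
(ii) identifies KP-II as the limit of its dynamics in the line index;
(iii) obtains in this way the KP-II flow of white noise on $\R^2$, in the
sense above; and
(iv) proves that this flow is mixing of all orders.

\section{Dual noise and the multi-line process}\label{sdual}

Functions of the noise are defined up to null sets. We write $\|\cdot\|_p$
for the norm of $L^p(\P)$, $\la\cdot,\cdot\ra$ for integration in $x$, and
$F(\chi)=\iint\chi F$. The \emph{profile} of a positive function $\psi$ at
time $y$ is $x\mapsto\psi(x,y)/\psi(0,y)$. White noise is preserved by the
translations, shears and rotation
\[
\tau_{(a,b)}u(x,y)=u(x+a,y+b),\quad \Gamma_\theta u(x,y)=u(x-2\theta y,y),
\quad \check u(x,y)=u(-x,-y).
\]
A subscript $\eps$ denotes convolution in $x$ with $\eps^{-1}\eta(x/\eps)$,
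where $\eta$ is a smooth even probability density with compact support. At
fixed $y$, the profiles we meet are It\^o processes in $x$ whose coefficients
have all moments. For two such processes $X\circ Y_x$ is the Stratonovich
differential. Both $X\,\partial_xY_\eps$ and $X_\eps\,\partial_xY_\eps$,
tested against a smooth function, converge to it in $L^2(\P)$.

\head{Stationary solutions}
We use four known results, restated in our normalization.

\smallskip\noindent
(A) \cite{AJRS,Shi} Equation \eqref{she} has a continuous, strictly positive
propagator $Z(y,y')$, an integral kernel depending on the noise between $y'$
and $y$. Every continuous adapted solution of at most exponential growth in
$x$ satisfies $\psi(\cdot,y)=Z(y,y')\psi(\cdot,y')$. The kernel is covariant
under translations and shears, and rotating the noise transposes it.

\smallskip\noindent
(B) \cite{JRS,AJRS} For each $\theta$ there is a positive solution
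$\psi_\theta=\psi_\theta[u]$ on $\R^2$, defined up to a constant factor. Its
profile at time $y$ is a function of the noise before $y$, and is the
exponential of a standard two-sided Brownian motion with drift $\theta$. The
oscillation of $\log\psi_\theta$ on a bounded set has all exponential
moments. Let a positive continuous function have slope $\theta$, that is, let
its logarithm be $\theta x+o(|x|)$. The solution started from it at time $y'$
converges to $\psi_\theta$, up to constant factors, as $y'\to-\infty$.

\smallskip\noindent
(C) \cite[Theorem 2.4]{GP}, with existence from \cite{GJ}. The process
$v=v_0$ is the energy solution of
\begin{equation}\label{burgers}
v_y=v_{xx}+\lim_{\eps\to0}\partial_x(v_\eps^2)+u_x .
\end{equation}
Energy solutions are unique in law, and the time-reversal of one is an
energy solution of the equation with the opposite nonlinearity.

\smallskip\noindent
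(D) \cite[Section 3.1]{GP} For a function $G$ of a spatial white noise
$v=h_x$, put $\|G\|_+^2=\E|G|^2+\E\int|\delta G/\delta h(x)|^2dx$, and let
$\|\cdot\|_-$ be the dual norm. On the $n$th chaos, with Fourier variable
$k\in\R^n$, these norms have weights $(1+|k|^2)^{\pm1}$. For $y'<y$ in a
bounded interval,
\[
\Big\|\int_{y'}^yG(v_0(\cdot,s))\,ds\Big\|_2\le C(y-y')^{1/2}\|G\|_- .
\]

\smallskip
The last part of (B) gives a uniqueness criterion. Suppose that the profile
of a positive solution on $\R^2$ has slope $\theta$, has the same law at all
times, and is independent of the later noise. Then the solution is a multiple
of $\psi_\theta$. By shear covariance,
\begin{equation}\label{shear}
\Gamma_\theta\Delta_{\theta'}=\Delta_{\theta'-\theta}\Gamma_\theta ,
\end{equation}
and the $\Delta_\theta$ commute with translations. The \emph{backward
solution} is $\psi^*_\theta[u](x,y)=\psi_\theta[\check u](-x,-y)$. It is
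propagated by the transpose of $Z$, has slope $-\theta$, and its profile at
time $y$ is a function of the noise after $y$.

\head{Sources and currents}
Let $\Theta_y=\Theta_{xx}+u\Theta+F$ on $[y_0,y_1]$, where $F$ and
$\Theta(\cdot,y_0)$ are adapted, square integrable and compactly supported in
$x$. Duhamel's formula with the kernel $Z$ gives, for any backward solution,
\begin{equation}\label{duh}
\la\psi^*,\Theta\ra\Big|_{y_0}^{y_1}=\int_{y_0}^{y_1}\la\psi^*,F\ra\,dy .
\end{equation}
Let $\Theta^0$ solve the same problem without the term $u\Theta$. The It\^o
isometry and Gronwall's lemma, with kernel $(y-s)^{-1/2}$, give
\begin{equation}\label{gron}
\sup_y\E\int e^{2|x|}\Theta^2dx\le C\sup_y\E\int e^{2|x|}(\Theta^0)^2dx .
\end{equation}

\begin{propos}\label{current}
Let $\psi=\psi_{\theta'}$, $\psi^*=\psi^*_\theta$ and $w=\psi\psi^*$, and let
$v,v^*$ be the logarithmic derivatives of $\psi,\psi^*$ in $x$. Then
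$w_y=J_x$, where
\[
J=w\circ(v-v^*)=2w\circ v-w_x=w_x-2w\circ v^* .
\]
\end{propos}

\head{Proof}
For $\varphi\in C_c^\infty(\R)$, the function $\varphi\psi$ solves the
equation with source $-2\varphi'\psi_x-\varphi''\psi$. Replace $\psi_x$ by
$\partial_x\psi_\eps$ in the source and apply \eqref{duh}. The left side
converges as $\eps\to0$ by \eqref{gron}, because the heat equation maps
sources in $L^2_yH^{-1}_x$ to $L^\infty_yL^2_x$. On the right,
$\psi^*\partial_x\psi_\eps\to w\circ v$. The three forms of $J$ agree since
$w_x=w\circ(v+v^*)$.
\done

\subsection{Dual noise}

The next two results correspond to the Poisson property of the dual points
and to the queueing identity in \cite{FM}.

\begin{propos}\label{burke}
The map $\Delta_\theta$ is invertible and preserves white noise. If
$\hu=\Delta_\theta u$, then
\begin{equation}\label{rev}
v_\theta[u]=-\partial_x\log\psi^*_\theta[\hu].
\end{equation}
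The noise $\hu$ before $y$ is a function of $u$ before $y$, and is
independent of $v_\theta[u](\cdot,y)$. The noise $u$ after $y$ is a function
of $\hu$ after $y$.
\end{propos}

\head{Proof}
Shears commute with the rotation, so by \eqref{shear} we may take
$\theta=0$. Derivatives in $x$ of smooth compactly supported functions are
dense in $L^2(\R^2)$, so $u_x$ determines $u$. By \eqref{burgers}, then, $u$
and $v$ are functions of each other.

By (C), $\check v$ has the law of $v$: reversing time changes the sign of the
nonlinearity, and reversing space changes it back. Hence
$\check v=v_0[u']$ for a white noise $u'$. Write \eqref{burgers} for both $v$
and $\check v$. The comparison shows that $u'$ and the rotation of $u+2v_x$
have the same $x$-derivative. Their averages over a long interval in $x$ tend
to $0$, so they are equal.

Thus $\hu$ is a white noise and \eqref{rev} holds. Formula \eqref{rev}
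expresses $v(\cdot,y)$ through $\hu$ after $y$, and $u=\hu-2v_x$. The other
statements follow.
\done

\begin{propos}\label{darboux}
Let $\theta'>\theta$, $\hu=\Delta_\theta u$ and
$w=\psi_{\theta'}[\hu]\,\psi_\theta^*[\hu]$. Then
\begin{equation}\label{queue}
(v_{\theta'}-v_\theta)[u]=w\Big/\int_{-\infty}^xw .
\end{equation}
For $\theta'<\theta$ the same holds with denominator $-\int_x^\infty w$. In
both cases
\begin{equation}\label{darb}
v_{\theta'}[\Delta_\theta u]
=v_{\theta'}[u]+\partial_x\log\big|v_{\theta'}[u]-v_\theta[u]\big| ,
\end{equation}
and $\Delta_\theta\Delta_{\theta'}=\Delta_{\theta'}\Delta_\theta$.
\end{propos}

\head{Proof}
We treat $\theta'>\theta$, the other case being symmetric. Write
$\psi=\psi_\theta[u]$, $v=v_\theta[u]$ and $r=\int_{-\infty}^xw$. By
Proposition \ref{current} and \eqref{rev}, the distribution
$r_y-w_x-2w\circ v$ does not depend on $x$. Tested against a function
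translated to $x=-n$, it equals $w(-n,0)$ times a variable whose law does not
depend on $n$. Since $w(-n,0)\to0$, we get
\[
r_y=w_x+2w\circ v .
\]
The profile of $r$ at time $y$ is a function of $u$ before $y$, and this
equation determines how its normalization evolves. So $r/r(0,y_0)$ is
adapted for $y\ge y_0$. By It\^o's formula,
\[
\partial_y(\psi_\eps r_\eps)=\partial_x^2(\psi_\eps r_\eps)
+r_\eps(u\psi)_\eps
+2\big[\psi_\eps(w\circ v)_\eps-w_\eps\partial_x\psi_\eps\big].
\]
At each $y$ both terms in the bracket converge to $(\psi w)\circ v$. After
division by $\psi w(0,y)$ the convergence holds in $L^2(\P)$, and it is
uniform in $y$ by stationarity. Hence $\psi r$ solves \eqref{she}. It has
slope $\theta'$, so the uniqueness criterion shows that it is a multiple of
$\psi_{\theta'}[u]$. This is \eqref{queue}.

By \eqref{rev}, at each $y$ the function $\psi_{\theta'}[\hu]$ is
proportional to $w\psi=(w/r)\psi r$, which gives \eqref{darb}. Finally
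\[
\Delta_{\theta'}\Delta_\theta u=u+2\partial_x(v_\theta+v_{\theta'})
+2\partial_x^2\log|v_{\theta'}-v_\theta|
\]
is symmetric in $\theta$ and $\theta'$.
\done

\subsection{Multi-line process}\label{smulti}

Given slopes $\theta_1,\theta_2,\dots$, put $u^0=u$,
$v^k=v_{\theta_k}[u^{k-1}]$ and $u^k=\Delta_{\theta_k}u^{k-1}$. At each fixed
$y$ the lines $v^k(\cdot,y)$ are independent. The argument is that of
\cite{FM}: the lines after the $k$th are functions of $u^k$ before $y$, and
by Proposition \ref{burke} this is independent of $v^k(\cdot,y)$.

From now on we write
\[
\psi=e^h=\psi_0[u],\quad\psi^*=e^{h^*}=\psi_0^*[u],\quad v=h_x,\quad
\hu=\Delta_0u,\quad w=\psi\psi^* .
\]
The function $w$ is defined up to a constant factor. By \eqref{rev}, $-h^*_x$
and $h_x$ are consecutive lines of slope $0$. The left side of \eqref{queue}
is a density of second-class particles, and $w$ is the corresponding object
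when the two slopes coincide.

\begin{propos}\label{generate}
The function $w/w(0,0)$ determines $u$.
\end{propos}

\head{Proof}
Put $\Sigma=h-h^*$. By Proposition \ref{current}, for almost every $y$ we can
read off from $w$ a function $\int_0^xw\,d\Sigma+Cx$, with $C$ unknown. Riemann
sums for the integral of $1/w$ against this function converge in probability
to $\Sigma(x)-\Sigma(0)+C\int_0^xw^{-1}$. Now $\Sigma(x)/x\to0$, whereas
$\limsup x^{-1}\int_0^xw^{-1}=\infty$ because $\log w$ is a Brownian motion
without drift. So $C$ is determined, and with it
$v=\frac12\partial_x(\Sigma+\log w)$. We have seen that $v$ determines $u$.
\done

\section{The KP-II flow}\label{sflow}

\head{The equation for $w$}
Suppose for the moment that $u,\psi,\psi^*$ are smooth functions of
$(x,y,t)$. Put
$\cB=\partial_x^3+\frac32u\partial_x+\frac34(u_x+\partial_x^{-1}u_y)$. The Lax
form of \eqref{kp} rests on the identity
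\[
[\partial_y-\partial_x^2-u,\ \partial_t+4\cB]=E,\qquad
E=u_t+u_{xxx}+6uu_x+3\partial_x^{-1}u_{yy}.
\]
When $E=0$, the solutions can be evolved by $\psi_t=-4\cB\psi$ and
$\psi^*_t=4\cB^T\psi^*$. Then
$w_t=-4\partial_x(w_{xx}-3\psi_x\psi^*_x+\frac32uw)$. Using
$2(wv)_x=w_y+w_{xx}$, this becomes
\begin{equation}\label{weq}
w_t=2w_{xxx}+6w_{xy}-6\partial_x\big(w\hu+2wv^2\big).
\end{equation}
Conversely, assume \eqref{weq} and put $\alpha=(\psi_t+4\cB\psi)/\psi$. Then
$\psi^*_t-4\cB^T\psi^*=-\alpha\psi^*$. The identity and its transpose give
\[
\alpha_y-\alpha_{xx}-2h_x\alpha_x=E=\alpha_y+\alpha_{xx}+2h^*_x\alpha_x ,
\]
so $(w\alpha_x)_x=0$. If $\alpha$ grows more slowly than $\int_0^xw^{-1}$, as
it does for periodic data, then $\alpha_x=0$. Hence $E_x=0$, which is
\eqref{kp}.

\head{Solutions with white noise marginals}
We return to white noise. A \emph{test function} will be a finite sum of
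products $\varphi(x)\zeta(y)$ of smooth compactly supported functions. Let
$\chi$ be one, and normalize $w$ at a time later than its support. By
Proposition \ref{burke}, $w(\cdot,y)$ is then a function of $\hu$ after $y$,
so $\hu(w\chi)$ is defined as a backward It\^o integral. We show in Section
\ref{stime} that
\begin{equation}\label{wick}
[wv^2](\chi)=\lim_{\eps\to0}\iint\chi\,w\,(v_\eps^2-\E v_\eps^2)
\end{equation}
exists in $L^{3/2}(\P)$ and does not depend on $\eta$. Both quantities extend
to other normalizations of $w$ by homogeneity. The right side of \eqref{weq},
tested against $\chi$, is now
\[
\cG w(\chi)=w(6\chi_{xy}-2\chi_{xxx})+6\,\hu(w\chi_x)+12\,[wv^2](\chi_x).
\]
To eliminate the free constant in $w$ we use the \emph{ratios}
\[
f=\frac{w(\chi)}{w(\chi_0)},\qquad
\cG f=\frac{\cG w(\chi)-f\,\cG w(\chi_0)}{w(\chi_0)},
\]
where $\chi_0\ge0$ is a nonzero test function. These are integrable functions
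of $u$. By Proposition \ref{generate}, the ratios generate the $\sigma$-field
of the noise.

Let $(u(t),t\in\R)$ be a jointly measurable process such that each $u(t)$ is
a white noise. We say that it \emph{solves KP-II} if, for every ratio $f$ and
all $s<t$, almost surely
\begin{equation}\label{sol}
f(u(t))-f(u(s))=\int_s^t\cG f(u(r))\,dr .
\end{equation}

\subsection{Existence, invariance and uniqueness}

\begin{thm}\label{main}
Let $u$ be white noise on $\R^2$ and let $\Psi_\lambda$ be given by
\eqref{Psi}. There are measurable maps $\Phi_t$, $t\in\R$, such that:
\begin{itemize}
\item[(i)] For $\chi\in C_c^\infty(\R^2)$,
$(\Psi_\lambda^{\lfloor12\lambda^3t\rfloor}u)(\chi)\to(\Phi_tu)(\chi)$ in
$L^2(\P)$ as $\lambda\to\infty$, uniformly for $t$ in bounded sets.
\item[(ii)] Each $\Phi_t$ preserves white noise and commutes with
translations and with every $\Delta_\theta$. We have $\Phi_0u=u$ and
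$\Phi_t\Phi_su=\Phi_{t+s}u$ almost surely, and $t\mapsto\Phi_tu$ is
continuous in probability.
\item[(iii)] The process $\Phi_tu$ solves KP-II in the sense of \eqref{sol}.
So does its image under any finite composition of maps $\Delta_\theta$.
\item[(iv)] Suppose that a process $u(t)$ with white noise marginals, and all
its images under such compositions, solve KP-II in this sense. Then
$u(t)=\Phi_tu(0)$ almost surely for each $t$.
\end{itemize}
\end{thm}

White noise of any other variance is covered by the scaling
$u\mapsto\gamma^2u(\gamma x,\gamma^2y,\gamma^3t)$.

Put $U_\lambda Y=Y\circ\Psi_\lambda$ and
$\cG_\lambda=12\lambda^3(U_\lambda-1)$. The theorem follows from the next
result, proved in Section \ref{sstep}.

\begin{propos}\label{key}
There are operators $A_\lambda$, each a finite average of operators
$Y\mapsto Y\circ g$ with $g$ a composition of maps $\Delta_\theta$ and
translations, such that as $\lambda\to\infty$:
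\begin{itemize}
\item[(i)] $A_\lambda Y\to Y$ in $L^1(\P)$ for every integrable $Y$;
\item[(ii)] $\cG_\lambda A_\lambda f\to\cG f$ in $L^1(\P)$ for every ratio $f$.
\end{itemize}
\end{propos}

\head{Proof of Theorem \ref{main}}
By Proposition \ref{darboux} all the operators $U_\lambda$, $A_\mu$ commute.
Write $n=12\lambda^3$. For $t\ge0$, $e^{t\cG_\lambda}$ is the average of
$U_\lambda^j$ over a Poisson variable $j$ of mean $nt$, so it is a contraction
of $L^1$. Hence, for a ratio $f$,
\[
\|(e^{t\cG_\lambda}-e^{t\cG_\mu})A_\lambda A_\mu f\|_1
\le t\,\|A_\mu\cG_\lambda A_\lambda f-A_\lambda\cG_\mu A_\mu f\|_1\to0
\]
as $\lambda,\mu\to\infty$. Also
\[
\|(U_\lambda^{\lfloor nt\rfloor}-e^{t\cG_\lambda})A_\lambda f\|_1
\le\frac{1+\sqrt{nt}}{n}\,\|\cG_\lambda A_\lambda f\|_1\to0 .
\]
So $U_\lambda^{\lfloor nt\rfloor}f$ is Cauchy in $L^1$, locally uniformly in
$t\ge0$. Moreover $U_\lambda f\to f$.

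Consider the random variables with these two properties, with convergence in
probability in place of $L^1$. This class is closed under continuous functions
of finitely many variables. It is closed under limits in probability, because
the $\Psi_\lambda$ preserve $\P$. Since the ratios generate the
$\sigma$-field, it contains every random variable. Negative times follow from
\[
\|U_\lambda^{-j}Y-U_\mu^{-k}Y\|_1=\|U_\mu^kY-U_\lambda^jY\|_1 .
\]
The limit operators preserve joint laws, form a group, and commute with
translations and with the $\Delta_\theta$. Applying them to the variables
$u(\chi)$ defines a white noise $\Phi_tu$, and they act by
$Y\mapsto Y\circ\Phi_t$. The variables in (i) are Gaussian with fixed
variance, so they converge in $L^2$.

Next let $\lambda\to\infty$ in
\[
(U_\lambda^{\lfloor nt\rfloor}-1)A_\lambda f
=\frac1n\sum_{j<\lfloor nt\rfloor}U_\lambda^j\cG_\lambda A_\lambda f .
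\]
This first gives $\|f\circ\Phi_t-f\|_1\le t\|\cG f\|_1$. Continuity in
probability follows, by the same closure argument, and with it the existence
of a jointly measurable version. The sum then converges to
$\int_0^t\cG f\circ\Phi_r\,dr$, which proves \eqref{sol}. The rest of (iii)
holds because $\Delta_\theta\Phi_tu=\Phi_t\Delta_\theta u$.

For (iv), note that the notion of solution is translation invariant. So
\eqref{sol} holds with $f\circ g$ and $\cG f\circ g$ in place of $f$ and
$\cG f$, for every $g$ as in Proposition \ref{key}. Summing the Poisson
series, we get for $t\ge0$
\[
A_\lambda f(u(t))-e^{t\cG_\lambda}A_\lambda f(u(0))
=\int_0^t\big[e^{(t-r)\cG_\lambda}
(A_\lambda\cG f-\cG_\lambda A_\lambda f)\big](u(r))\,dr .
\]
Each $u(r)$ has law $\P$, so the right side tends to $0$ in $L^1$. Thus
$f(u(t))=f(\Phi_tu(0))$ for every ratio, and $u(t)=\Phi_tu(0)$. For $t<0$,
start the same argument at time $t$.
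\done

\section{From one line to the next}\label{sstep}

In this section we prove \eqref{wick} and Proposition \ref{key}. Put
\[
\kappa=\lambda+\tfrac12,\qquad a=1/\lambda,\qquad
\chi^+(x,y)=\chi(x+a,y+a^2/2).
\]
Choose $y_0<y_1$ so that the test functions involved are supported strictly
between these times. Fix a smooth compactly supported probability density
$\varphi_0$, and normalize $w$ by $\la\varphi_0,w(\cdot,y_1)\ra=1$. For
random variables, $O(\cdot)$ denotes a bound in every $L^q(\P)$, $q<\infty$,
valid for large $\kappa$ and locally uniform in $(x,y)$.

\subsection{The jump of the second-class particles}

Let $H=\log\psi_\kappa[\hu]-\kappa x$ be the next line, and put $D=H-h$. At
fixed $y$, the increments of $h^*,h,H$ are those of independent standard
Brownian motions. By \eqref{queue},
\begin{equation}\label{cdef}
c(x):=(v_\kappa-v_0)[u](x)
=e^{\kappa x+D(x)}\Big/\int_{-\infty}^xe^{\kappa z+D(z)}dz .
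\end{equation}
Define
\[
I(x)=\int_{-\infty}^xw(z)\exp\Big(-\int_z^xc\Big)dz,\qquad Sw=cI=w-I_x .
\]
Thus $Sw$ is obtained from $w$ by moving each particle to the first point on
its right of a Poisson process of intensity $c$.

We claim that $Sw$ is a constant multiple of $w[\Delta_\kappa u]$. Fix $y$.
By \eqref{darb}, $\psi_0[\Delta_\kappa u]$ is proportional to $c\psi$. Put
$u^-=\Delta_0^{-1}u$. By \eqref{rev} and commutation,
$\psi_0^*[\Delta_\kappa u]$ is proportional to $1/\psi_0[\Delta_\kappa u^-]$,
hence to $\psi^*/(v_\kappa-v_0)[u^-]$. By \eqref{queue} this equals
$\psi_\kappa^{-1}\int_{-\infty}^x\psi_\kappa\psi^*=I/\psi$. So
$w[\Delta_\kappa u]=\gamma(y)\,Sw$ for a continuous function $\gamma$.

To see that $\gamma$ is constant, note that $w[\Delta_\kappa u]$ and $Sw$
both satisfy conservation laws, with currents $J[\Delta_\kappa u]$ and
$J-I_y$. Let $\varphi_n$ be a cutoff which passes from $1$ to $0$ at points
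$x_n^-\to-\infty$ and $x_n^+\to\infty$. These points can be chosen so that
$w(x_n^\pm,y_1)\le\exp(-|x_n^\pm|^{1/3})$, since $\log w$ is a driftless
Brownian motion. By stationarity, the moment bounds and Borel--Cantelli, the
local sizes of $I$ and of the two currents $J$ near $x$ are at most
$C|x|\,w(x,y_1)$. Hence the variations in $y\in[y_0,y_1]$ of both
$\la\varphi_n,Sw\ra$ and $\gamma\la\varphi_n,Sw\ra$ tend to $0$ uniformly.
As $\la\varphi_n,Sw\ra$ is bounded below, $\gamma$ is constant.

Increments of $D$ and $\log w$ over distance $1/\kappa$ are
$O(\kappa^{-1/2})$. Hence $c/\kappa$, $\kappa I/w$ and their reciprocals are
$1+O(\kappa^{-1/2})$. For $\varphi\in C_c^\infty(\R)$ it follows that
\begin{equation}\label{crude}
\begin{gathered}
\kappa I=w+O(\kappa^{-1/2}),\qquad Sw=w+O(\kappa^{-1/2}),\\
\la\varphi(\cdot-a),Sw\ra=\la\varphi,w\ra+O(\kappa^{-3/2}).
\end{gathered}
\end{equation}
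We have $Sw(\chi)-w(\chi)=I(\chi_x)$. Expanding $\chi_x$ in the length of the
jump gives
\begin{equation}\label{jump}
\begin{gathered}
Sw(\chi)-w(\chi)=\sum_{j=0}^2\iint w\,q_j\,\partial_x^{j+1}\chi
+O(\kappa^{-4}),\\
q_j(x)=\int_0^\infty\frac{s^j}{j!}\exp\Big(-\int_x^{x+s}c\Big)ds .
\end{gathered}
\end{equation}

Write $\nabla_sD=D(x+s/\kappa)-D(x)$. By \eqref{cdef},
\[
\kappa^{j+1}q_j=\int_0^\infty\frac{\sigma^je^{-\sigma}}{j!}\,
\frac{\int_0^\infty\exp(-r+\nabla_{-r}D)\,dr}
{\int_0^\infty\exp(-r+\nabla_{\sigma-r}D)\,dr}\,d\sigma .
\]
Replace $D$ by $\delta D$ and apply Taylor's formula in $\delta\in[0,1]$.
Each term of the fifth derivative contains five increments of $D$, and the
denominators are bounded below by Jensen's inequality. Therefore
\begin{equation}\label{taylor}
\kappa^{j+1}q_j=P_j+O(\kappa^{-5/2}),\qquad
P_j=1+\sum_{n=1}^4\int\mu_{j,n}(ds)\prod_{i=1}^n\nabla_{s_i}D .
\end{equation}
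Here the $\mu_{j,n}$ are signed measures on $\R^n$ with all moments, which do
not depend on $\kappa$.

The measure $\mu_{0,1}$ is the law of $-r$ minus the law of $\sigma-r$, for
independent standard exponentials $r,\sigma$. Its Fourier transform is
$-i\xi/(1+\xi^2)$. Hence the linear part of $P_0$ is
$-\kappa^{-1}\Pi D_x$, where $\Pi=(1-\kappa^{-2}\partial_x^2)^{-1}$. We also
have
\begin{equation}\label{moments}
\int s^2\,\mu_{0,1}(ds)=0,\qquad\int s_1s_2\,\mu_{0,2}(ds)=1 .
\end{equation}
The second identity follows by taking $D=\theta x$, for which
$q_0=1/(\kappa+\theta)$.

\subsection{Averaging over lines}

Let $TY=Y\circ\tau_{(a,0)}\Delta_\kappa$, and put
\[
N=\lceil\kappa^{7/5}\rceil,\qquad A_\lambda=\frac1N\sum_{j=0}^{N-1}T^j .
\]
With our normalization,
\begin{equation}\label{Tw}
Tw(x,y)=Sw(x+a,y)/\varrho,\qquad
\varrho=\la\varphi_0(\cdot-a),Sw(\cdot,y_1)\ra=1+O(\kappa^{-3/2}).
\end{equation}
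Call a variable $Y$, which may depend on $\kappa$, \emph{slow} if $Y=O(1)$
and $TY-Y=O(\kappa^{-3/2})$. By \eqref{crude} and \eqref{Tw}, the variables
$\la\varphi,w(\cdot,y)\ra$, $w(\chi)$, $w(\chi^+)$ and $Sw(\chi)$ are slow. So
are their products, and their reciprocals for nonzero nonnegative $\varphi$
and $\chi$. In particular the ratios are slow. They generate the
$\sigma$-field and $N\kappa^{-3/2}\to0$, so
\begin{equation}\label{near}
\max_{j\le N}\|T^jY-Y\|_p\to0\qquad
\text{for each fixed }Y\in L^p(\P),\ p<\infty .
\end{equation}
This proves Proposition \ref{key}(i).

Call $X=X_\kappa$ \emph{negligible} if $\|A_\lambda(YX)\|_1\to0$ for every
slow $Y$.

\begin{propos}\label{negl}
The following are negligible.
\begin{itemize}
\item[(i)] Any $X$ with $\|X\|_p\to0$ for some $p>1$.
\item[(ii)] $X=(T-1)X'$, where $\|X'\|_2=o(N)$.
\item[(iii)] $X=\int_{y_0}^{y_1}\la\varphi_0,w(\cdot,y)\ra M(y)\,dy$, where
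$M(y)$ is a function of the increments of $h^*,h,H$ at time $y$, has mean zero
given those of $h^*,h$, and satisfies $\sup_y\|M(y)\|_2=o(\sqrt N)$.
\end{itemize}
\end{propos}

\head{Proof}
Part (i) is H\"older's inequality. For (ii) write
\[
Y(T-1)X'=(T-1)(YX')-(TY-Y)TX' .
\]
After applying $A_\lambda$, this has $L^1$ norm at most
$C\|X'\|_2(N^{-1}+\kappa^{-3/2})$.

For (iii), fix $y$. Up to translations and linear terms,
$-h^*,h,H,TH,T^2H,\dots$ are the height functions of a multi-line process
with slopes $0,0,\kappa,\kappa,\dots$. So their increments are independent.
The profiles of $T\psi$ and $T\psi^*$ are translates of those of $c\psi$ and
$I/\psi$. By induction, $T^jh$ and $T^jh^*$ are functions of
$h^*,h,H,\dots,T^{j-1}H$. Hence the $T^jM(y)$ are martingale differences, and
their partial sums up to $N$ have $L^2$ norm at most $\sqrt N\|M(y)\|_2$. For
slow $Y$, summation by parts gives
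\[
\Big\|\sum_{j<N}T^jY\,T^jM(y)\Big\|_1
\le\big(\|Y\|_2+N\|TY-Y\|_2\big)\sqrt N\,\|M(y)\|_2=o(N).
\]
Apply this with $Y\la\varphi_0,w(\cdot,y)\ra$ in place of $Y$ and integrate
in $y$.
\done

\subsection{Averaging in time}\label{stime}

We now estimate terms which depend on $h$ and carry the weight $w$. The
estimate is modelled on the Boltzmann--Gibbs principle of \cite{FQ,GP}, where
the weight is $\psi$. The additional factor $\psi^*$ depends on the future
noise, and we handle it through \eqref{duh}.

Let $K(x)=\frac12e^{-|x|}$ and $h^\circ=h-K*h$. At fixed $y$ this is a
stationary Gaussian field with spectral density $k^2/(1+k^2)^2$, and
\begin{equation}\label{cov}
\E\,h^\circ(x)\big(h(x+z)-h(x)\big)=-\tfrac12(1-e^{-|z|}).
\end{equation}
Put $\pc=e^{h^\circ}/\E e^{h^\circ}$. For a function $g$ on $\R^n$, let
$W_n(g)$ be the stationary field in the $n$th chaos of $v(\cdot,y)$ with
Fourier kernel $g$. Thus $W_1(1)=v$, and
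$W_2(g_\eps)=v_\eps^2-\E v_\eps^2$ for
$g_\eps(k)=\hat\eta(\eps k_1)\hat\eta(\eps k_2)$. With $\diamond$ the Wick
product, define
\[
F_g=\pc\diamond W_n(g),\qquad X(\chi,g)=\iint\chi\,\frac w{\pc}\,F_g ,
\]
at first for bounded $g$ of compact support. With $\bar k=k_1+\dots+k_n$, put
\[
|g|_0^2=\int\frac{|g(k)|^2\,dk}{1+\bar k^2},\qquad
|g|_-^2=\int\frac{|g(k)|^2\,dk}{(1+\bar k^2)(1+|k|^2)} .
\]

\begin{propos}\label{bg}
For each $n\ge1$ and each test function $\chi$,
\[
\|X(\chi,g)\|_{3/2}\le C\,|g|_-^{3/4}\,|g|_0^{1/4}.
\]
In particular $X(\chi,g)$ extends, with the same bound, to all $g$ with
$|g|_0<\infty$.
\end{propos}

\head{Proof}
We may take $\chi=\varphi(x)\zeta(y)$. We have
$F_g=\sum_m W_{n+m}(g\otimes e^{\otimes m})/m!$, where $e$ is the kernel of
$h^\circ$ and $|e(k)|^2\le(1+k^2)^{-1}$. The convolution of $(1+k^2)^{-1}$
with itself is at most $C(1+k^2)^{-1}$, and $\sum_mC^m(n+m)!/m!^2<\infty$.
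Symmetrizing a kernel does not increase its norm. So for every
$\varphi_1\in C_c^\infty(\R)$,
\begin{equation}\label{fock}
\int\frac{\|\widehat{\varphi_1F_g}(k)\|_2^2}{1+k^2}\,dk\le C|g|_0^2,\qquad
\int\frac{\|\widehat{\varphi_1F_g}(k)\|_-^2}{1+k^2}\,dk\le C|g|_-^2 .
\end{equation}

\emph{A bound at fixed time.} Define $\psi^{*\circ}$ from $h^*$ as $\pc$ was
defined from $h$. It is independent of $F_g$ and has an expansion of the same
form, so the first bound in \eqref{fock} also holds for $\psi^{*\circ}F_g$. The
remaining factor $w/(\pc\psi^{*\circ})$ is a constant times
$\exp(K*\log w)$, and its local $H^1$ norm has all moments. Hence
\begin{equation}\label{static}
\|X(\chi,g)\|_{7/4}\le C|g|_0 .
\end{equation}

\emph{Truncation.} Normalize $\psi(0,y_0)=1$. For $\beta\ge1$ let
$\Omega_\beta$ be the event that $|h(x,y)|\le\beta(1+|x|)$ on
$\R\times[y_0,y_1]$. By (B), stationarity and the maximal ergodic inequality,
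$\P(\Omega_\beta^c)\le C_qe^{-q\beta}$ for every $q$. Write
\[
\varphi\,\psi/\pc=m(y)V(x),\qquad m=\la\varphi_0,\psi\ra,\qquad
V=C\varphi\,e^{K*h}/\la\varphi_0,e^h\ra .
\]
Let $\tilde m$ be $m$ stopped when the bound defining $\Omega_\beta$ first
fails, with $\tilde m=0$ if it fails at $y_0$. It is a semimartingale whose
size, drift and bracket density are at most $e^{C\beta}$.

The function $V$ is unchanged when a constant is added to $h$. Define
$\tilde V$ by the same formula, with $h$ replaced by $h-\la\varphi_0,h\ra$
truncated pointwise at $\pm C\beta(1+|x|)$. Then $\tilde V$ is a function of
$v(\cdot,y)$, and $\tilde m\tilde V=mV$ on $\Omega_\beta$. Both $\tilde V(x)$
and $\tilde V'(x)$ are bounded by $e^{C\beta}$. They are also Lipschitz with
constant $e^{C\beta}$ under $L^2$ perturbations of $h$, since
$K,K',\varphi_0\in L^1\cap L^2$. So multiplication by $e^{\pm x}\tilde V$ has
norm at most $e^{C\beta}$ for the norm
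$(\int\|G(x)\|_+^2+\|G'(x)\|_+^2\,dx)^{1/2}$. Let $G_k$ be the Fourier
transform of $e^{\pm x}\tilde VF_g$. By duality and \eqref{fock},
\begin{equation}\label{Gk}
\int\frac{\|G_k\|_-^2}{1+k^2}\,dk\le e^{C\beta}|g|_-^2 .
\end{equation}

\emph{The response to the source.} Put
$\Lambda_k(y)=\int_{y_0}^y\tilde m\,G_k\,ds$. Integrating by parts against
$\tilde m$ and using (D), we get
\[
\|\Lambda_k(y)-\Lambda_k(y')\|_2\le e^{C\beta}|y-y'|^{1/2}\|G_k\|_- .
\]
Let $\Theta$ and $\Theta^0$ be as in \eqref{gron}, with zero initial condition
and source $\zeta\tilde m\tilde VF_g$. The Fourier transform of
$e^{\pm x}\Theta^0(\cdot,y)$ is
\[
\int_{y_0}^ye^{(ik\mp1)^2(y-s)}\zeta(s)\,d\Lambda_k(s).
\]
Integrate by parts, with primitive $\Lambda_k(s)-\Lambda_k(y)$. This bounds
the $L^2(\P)$ norm by $e^{C\beta}(1+k^2)^{-1/2}\|G_k\|_-$. By \eqref{Gk} and
\eqref{gron},
\[
\E\int e^{2|x|}\Theta(x,y_1)^2dx\le e^{C\beta}|g|_-^2 .
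\]
On $\Omega_\beta$, \eqref{duh} gives
$X(\chi,g)=\la\psi^*,\Theta\ra/\la\varphi_0,\psi\psi^*\ra$, evaluated at
$y_1$. The variable
$\|e^{-|x|}\psi^*\|_{L^2(\R)}/\la\varphi_0,\psi\psi^*\ra$ has all moments.
Using \eqref{static} outside $\Omega_\beta$, we conclude that for every $q$
\[
\|X(\chi,g)\|_{3/2}\le e^{C\beta}|g|_-+C_qe^{-q\beta}|g|_0 .
\]
Choose $\beta=1+(4C)^{-1}\log(|g|_0/|g|_-)$ and $q=3C$.
\done

For a polynomial $P$ in the increments of $h$, the product formula for Wick
exponentials reads
\begin{equation}\label{gj}
\pc(x)\,P(h)=\pc(x)\diamond P(h+\gamma_x),
\end{equation}
where $\gamma_x(x+z)$ is the covariance \eqref{cov}. This covariance is even
in $z$, so the shift does not affect $v_\eps(x)$. It follows that
$X(\chi,1)=(w\circ v)(\chi)$ for $n=1$, and that the integral in \eqref{wick}
is $X(\chi,g_\eps)$.

If $n=2$ and $|g(k)|\le C\min\{1,\eps(1+|k|)\}$, then $|g|_-^2\le C\eps$.
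This applies to $g_\eps-g_{\eps'}$ for $\eps'\in[\eps/2,\eps]$, even if
different mollifiers are used. Since $|g_\eps|_0^2\le C/\eps$, Proposition
\ref{bg} bounds the corresponding difference by $C\eps^{1/4}$. Summing over
dyadic scales proves \eqref{wick}.

\subsection{The terms which depend on the old line}

Let $\bar P_j$ be the expectation of $P_j$ over $H$, with $h$ fixed.

\begin{propos}\label{old}
For each test function $\chi$, with errors tending to $0$ in $L^{3/2}(\P)$,
\begin{align*}
\kappa^2\iint\chi w\bar P_0&=\kappa^3\big[a\,w(\chi)+a^2(w\circ v)(\chi)\big]
+[wv^2](\chi)+o(1),\\
\kappa\iint\chi w\bar P_1&=\kappa^3\big[a^2w(\chi)+2a^3(w\circ v)(\chi)\big]
+o(1).
\end{align*}
\end{propos}

\head{Proof}
Apply \eqref{gj} and expand the shifted polynomial in Wick products. This
gives $\kappa^{2-j}\pc\bar P_j=g_{j,0}\pc+\sum_{n=1}^4F_{g_{j,n}}$, where
$g_{j,0}$ is a constant and
\[
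g_{j,n}(k)=\kappa^{2-j}\int\big((-1)^n\mu_{j,n}+\kappa^{-1}\nu_{j,n}\big)(ds)
\prod_{i=1}^n\frac{e^{ik_is_i/\kappa}-1}{ik_i}.
\]
The measures $\nu_{j,n}$ collect the contractions in the terms of higher
degree. Their absolute moments are bounded uniformly in $\kappa$, because the
means and covariances of the shifted increments are $O(|s|/\kappa)$. In
particular $|g_{j,n}|\le C\kappa^{2-j}\prod_i(\kappa+|k_i|)^{-1}$.

Take $j=0$. For $n\ge3$ this bound gives $|g_{0,n}|_-^2\le C\kappa^{2-n}$. For
$n=2$ and $n=1$, \eqref{moments} and the formula for $\mu_{0,1}$ give
\begin{align*}
|g_{0,2}(k)-g_{1/\kappa}(k)|&\le C\min\{1,(1+|k|)/\kappa\},\\
|g_{0,1}(k)-g_{0,1}(0)|&\le C\min\{\kappa,(1+k^2)/\kappa\}.
\end{align*}
So these two differences, and the kernels with $n\ge3$, satisfy
$|g|_-^2\le C/\kappa$ and $|g|_0^2\le C\kappa$. For $j=1$ the same is true of
$g_{1,1}-g_{1,1}(0)$, which is at most $C\min\{1,|k|/\kappa\}$, and of
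$g_{1,n}$ for $n\ge2$. By Proposition \ref{bg}, each of these kernels
contributes at most $C\kappa^{-1/4}$ in $L^{3/2}$.

It remains to find $g_{j,0}$ and $g_{j,1}(0)$. Take $x=0$. They are the
constant and linear coefficients of the polynomial
\[
\theta\mapsto\kappa^{2-j}\,
\E P_j\big(D(z)+\tfrac12(1-e^{-|z|})-\theta z\big).
\]
Let $|\theta|\le1$. We may replace $\frac12(1-e^{-|z|})$ by $\frac12|z|$ with
error $O(\kappa^{-1/2})$. For $j=0$ this uses the first identity in
\eqref{moments}. With the same error we may replace $P_j$ by
$\kappa^{j+1}q_j$, as in \eqref{taylor}.

The resulting expectation can be computed exactly. Put $p=\lambda-\theta$.
The exponent in \eqref{cdef} is now a Brownian motion $B$ of variance $2$,
with drift $p$ on the negative half-line and $p+1$ on the positive one. By
Dufresne's identity \cite{Duf}, $c(0)$ has the Gamma$(p)$ law. For $z>0$, $c$
is the diffusion $d\log c=dB-c\,dz$, which is reversible with respect to the
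Gamma$(p+1)$ law. Let $\E'$ refer to the stationary diffusion. By
reversibility,
\[
\E'\big[c(0)^{-1}e^{-\int_0^sc}\big]=\E'\big[c(s)^{-1}e^{-\int_0^sc}\big]
=\E'\big[c(0)^{-1}e^{B(0)-B(s)}\big]=e^{-ps}\,\E'\big[c(0)^{-1}\big].
\]
The Gamma$(p)$ law is the Gamma$(p+1)$ law biased by $1/c$. So
$\E\exp(-\int_0^sc)=e^{-ps}$ and $\E q_j=(\lambda-\theta)^{-j-1}$. This is the
origin of the shift by $\frac12$ in \eqref{Psi}.

Our polynomial has degree at most $4$ and equals
$\kappa^3(\lambda-\theta)^{-j-1}+O(\kappa^{-1/2})$ on $[-1,1]$. Comparing
coefficients, $g_{j,0}=\kappa^3a^{j+1}+o(1)$ and
$g_{j,1}(0)=(j+1)\kappa^3a^{j+2}+o(1)$.
\done

\subsection{The terms which depend on the new line}

\begin{propos}\label{new}
For each test function $\chi$, the following are negligible:
\[
\kappa^2\iint\chi w(P_0-\bar P_0)-\tfrac12\hu(w\chi),\qquad
\kappa\iint\chi w(P_1-\bar P_1).
\]
\end{propos}

\head{Proof}
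Both integrals have the form considered in Proposition \ref{negl}(iii), and so
does the contribution of each degree $n$ in \eqref{taylor}. Recall that
$\sqrt N\ge\kappa^{7/10}$. For the second integral, and for the terms of degree
$3$ and $4$ in the first, $M(y)=O(\kappa^{1/2})$.

The terms of degree $2$ are built from $\nabla_sh\,\nabla_{s'}H$ and from the
centred products $\nabla_sH\,\nabla_{s'}H$. They are $O(\kappa^{-1})$. Given
$h^*$ and $h$, they are independent at points further apart than
$2(|s|+|s'|)/\kappa$. So for these terms too
$\|M(y)\|_2\le C\kappa^2\kappa^{-1}\kappa^{-1/2}=C\kappa^{1/2}$.

We are left with the linear term $-\kappa\iint\chi w\,\Pi H_x$, for which
$M(y)$ is of order $\kappa$. We first separate the long waves. Put
\[
\ell=\kappa^{2/3},\quad\varphi_\ell(x)=\ell^{-1}\varphi_0(x/\ell),\quad
\bar w(y)=\la\chi,w\ra,\quad
R=\int_{-\infty}^x(\chi w-\bar w\varphi_\ell).
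\]
The function $R$ is $O(1)$, uniformly in $x$, and is supported in
$|x|\le C\ell$. The term $\kappa\iint\bar w\varphi_\ell\,\Pi H_x$ has
$\|M(y)\|_2\le C\kappa\ell^{-1/2}=C\kappa^{2/3}$, so it is negligible. It
remains to treat $-\kappa\iint(\Pi R)_xH_x$.

Let $\tu=\Delta_\kappa\hu=\hu+2H_{xx}$. By Proposition \ref{burke},
$R(\cdot,y)$ is a function of $\hu$ after $y$, and hence of $\tu$ after $y$.
We claim that, with backward It\^o integrals on the right,
\begin{equation}\label{tele}
-2\iint(\Pi R)_xH_x=\tu(\Pi R)-\hu(\Pi R).
\end{equation}
For integrands which are backward adapted to $\hu$, piecewise constant in $y$
and smooth in $x$, this is the definition of $\tu$. Both sides are continuous
on such integrands in the norm of $L^2(\P\times dy;H^1(\R))$. For the left side
this holds because $H_x(\cdot,y)$ is a white noise independent of $\hu$ after
$y$. So \eqref{tele} follows by approximation.

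Put $X'=\frac\kappa2\hu(\Pi R)$. Then
$\|X'\|_2\le C\kappa\ell^{1/2}=C\kappa^{4/3}=o(N)$. Since $\Delta_0$ and
$\Delta_\kappa$ commute, $T\hu=\tau_{(a,0)}\tu$. Hence
$TX'=\frac\kappa2\tu(\Pi\tilde R)$ with $\tilde R(x,y)=TR(x-a,y)$, and
\eqref{tele} becomes
\[
-\kappa\iint(\Pi R)_xH_x=(T-1)X'+\tfrac12\tu\big(\kappa\,\Pi(R-\tilde R)\big).
\]
The first term is negligible by Proposition \ref{negl}(ii).

For the second, write $\chi^-=\chi(\cdot-a,\cdot)$. By \eqref{Tw},
\[
\varrho\tilde R=\int_{-\infty}^x
\big(\chi^-Sw-\la\chi^-,Sw\ra\,\varphi_\ell(\cdot-a)\big).
\]
Since $w-Sw=I_x$, \eqref{crude} gives
\[
\kappa\int_{-\infty}^x(\chi w-\chi^-Sw)
=\kappa\chi I+\int_{-\infty}^x\big(\kappa(\chi-\chi^-)Sw-\kappa\chi_xI\big)
=\chi w+O(\kappa^{-1/2}).
\]
The quantities $\kappa(\varrho-1)$ and $\kappa(\bar w-\la\chi^-,Sw\ra)$ are
also $O(\kappa^{-1/2})$, and the shift of $\varphi_\ell$ contributes
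$O(1/\ell)$. Thus $\kappa(R-\tilde R)-\chi w$ is $O(\kappa^{-1/2})$ uniformly
in $x$, and it vanishes for $|x|>C\ell$. Its norm in $L^2(\P\times dx\,dy)$ is
at most $C\kappa^{-1/6}$.

As $\Pi\to1$ strongly, the It\^o isometry shows that the second term is
$\frac12\tu(\chi w)+o(1)$ in $L^2$. In the same way
\[
T\big(\hu(\chi w)\big)=\tu(\chi^-Sw/\varrho)=\tu(\chi w)+o(1).
\]
By \eqref{near}, the left side converges to $\hu(\chi w)$ in $L^2$.
\done

\head{Proof of Proposition \ref{key}(ii)}
Insert \eqref{taylor} in \eqref{jump}. Use Propositions \ref{old} and
\ref{new} for $j=0,1$, and $\kappa^3q_2=1+O(\kappa^{-1/2})$. Up to a negligible
term, $\kappa^3(Sw(\chi)-w(\chi))$ equals
\[
\kappa^3\Big[w(a\chi_x+a^2\chi_{xx}+a^3\chi_{xxx})
+(w\circ v)(a^2\chi_x+2a^3\chi_{xx})\Big]
+[wv^2](\chi_x)+\tfrac12\hu(w\chi_x).
\]
By Proposition \ref{current},
$(w\circ v)(\chi_x)=\frac12w(\chi_y-\chi_{xx})$. So the large bracket is
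\[
w\big(a\chi_x+\tfrac12a^2(\chi_{xx}+\chi_y)+a^3\chi_{xy}\big).
\]
On the other hand,
\[
\chi^+-\chi=a\chi_x+\tfrac12a^2(\chi_{xx}+\chi_y)
+a^3\big(\tfrac12\chi_{xy}+\tfrac16\chi_{xxx}\big)+O(a^4).
\]
The divergent terms cancel. With $d(\chi)=12\lambda^3(Sw(\chi)-w(\chi^+))$, we
find that $d(\chi)-\cG w(\chi)$ is negligible.

Let $f=w(\chi)/w(\chi_0)$ and $\tau=\tau_{(a,a^2/2)}$. Then
\[
(\cG_\lambda f)\circ\tau^{-1}
=12\lambda^3\Big(\frac{Sw(\chi)}{Sw(\chi_0)}
-\frac{w(\chi^+)}{w(\chi_0^+)}\Big)
=\frac1{Sw(\chi_0)}\Big(d(\chi)-\frac{w(\chi^+)}{w(\chi_0^+)}\,d(\chi_0)\Big).
\]
The coefficients of $d(\chi)$ and $d(\chi_0)$ are slow, and they converge in
every $L^q$ to $1/w(\chi_0)$ and $-f/w(\chi_0)$. Apply $A_\lambda$. The
negligible terms disappear, and by \eqref{near} the rest converges in $L^1$ to
$\cG f$. Finally, $A_\lambda$ commutes with $\cG_\lambda$ and with $\tau$, and
composition with $\tau$ tends strongly to the identity.
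\done

\section{Mixing}\label{smix}

The flow inherits the Galilean symmetry of KP-II, and this forces it to mix.
We use the shearing argument of Marcus for horocycle flows \cite{Mar}, in the
joining form applied by Ryzhikov to actions of the Heisenberg group
\cite{Ryz}.

\begin{thm}\label{mix}
The flow of Theorem \ref{main} is mixing of all orders. That is, for bounded
measurable $Y_0,\dots,Y_k$,
\[
\E\prod_{i=0}^kY_i(\Phi_{t_i}u)\longrightarrow\prod_{i=0}^k\E Y_i
\qquad\text{as }\min_{i\ne j}|t_i-t_j|\to\infty .
\]
\end{thm}

\head{Proof}
We have $\Gamma_\theta\tau_{(a,b)}=\tau_{(a+2\theta b,b)}\Gamma_\theta$.
Together with \eqref{shear}, this gives
$\Psi_{\lambda-\theta}\Gamma_\theta=\tau_e\Gamma_\theta\Psi_\lambda$, where
\[
e=\Big(\frac1{\lambda-\theta}-\frac1\lambda-\frac\theta{\lambda^2},\
\frac1{2(\lambda-\theta)^2}-\frac1{2\lambda^2}\Big)
=\frac{(\theta^2,\theta)}{\lambda^3}+O(\lambda^{-4}).
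\]
Iterating $\lfloor12\lambda^3t\rfloor$ times and using Theorem \ref{main}, we
obtain
\begin{equation}\label{gal}
\Phi_t\Gamma_\theta=\tau_{(12\theta^2t,\,12\theta t)}\Gamma_\theta\Phi_t .
\end{equation}

We argue by induction on $k$, the case $k=0$ being trivial. Take a sequence of
times $0=t_0<\dots<t_k$ whose gaps tend to infinity. Along a subsequence,
$t_i/t_k\to\alpha_i$ and the law of $(\Phi_{t_i}u)_{i\le k}$ converges to a
measure $\nu$. Since the marginals are fixed, the convergence holds for
products of bounded measurable functions. We must show that $\nu$ is the
product measure.

Fix $s$ and replace $u$ by $\Gamma_\theta u$ with $\theta=s/(12t_k)$, which
does not change its law. Then $\theta\to0$, $\theta^2t_i\to0$ and
$12\theta t_i\to\alpha_is$. Shears and translations act continuously on
$L^2(\P)$. So by \eqref{gal}, $\nu$ is invariant under the flow
\[
\tau_{(0,\alpha_0s)}\times\dots\times\tau_{(0,\alpha_ks)},\qquad s\in\R .
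\]
Divide the indices into those with $\alpha_i=0$ and those with $\alpha_i>0$.
Both groups are nonempty, so by induction $\nu$ is a product on each group.
The flow fixes the first group. It is ergodic on the second, where it is a
product of mixing flows. Averaging over $s$ and applying the mean ergodic
theorem, we find that the two groups are independent under $\nu$.
\done

\begin{thebibliography}{99}

\bibitem{AJRS} T. Alberts, C. Janjigian, F. Rassoul-Agha and T. Sepp\"al\"ainen.
The Green's function of the parabolic Anderson model and the continuum
directed polymer. arXiv:2208.11255.

\bibitem{Bou} J. Bourgain. On the Cauchy problem for the
Kadomtsev--Petviashvili equation. \emph{Geom. Funct. Anal.} 3 (1993).

\bibitem{CG} E. Cator and P. Groeneboom. Hammersley's process with sources and
sinks. \emph{Ann. Probab.} 33 (2005).

\bibitem{CGS} I. Corwin, Y. Gu and E. Sorensen. Periodic Pitman transforms and
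jointly invariant measures. arXiv:2409.03613.

\bibitem{CS} D. A. Croydon and M. Sasada. Detailed balance and invariant
measures for discrete KdV- and Toda-type systems. arXiv:2007.06203.

\bibitem{DV} D. Dauvergne and B. Vir\'ag. The directed landscape from Brownian
motion. arXiv:2405.00194.

\bibitem{Duf} D. Dufresne. The distribution of a perpetuity, with applications
to risk theory and pension funding. \emph{Scand. Actuar. J.} (1990).

\bibitem{DGR} A. Dunlap, Y. Gu and T. Rosati. Invariant measures for the open
KPZ equation: an analytic perspective. arXiv:2512.03328.

\bibitem{FM} P. A. Ferrari and J. B. Martin. Multiclass processes, dual points
and $M/M/1$ queues. arXiv:math-ph/0509045.

\bibitem{FNRW} P. A. Ferrari, C. Nguyen, L. T. Rolla and M. Wang. Soliton
decomposition of the box-ball system. \emph{Forum Math. Sigma} 9 (2021).

\bibitem{FQ} T. Funaki and J. Quastel. KPZ equation, its renormalization and
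invariant measures. \emph{Stoch. PDE Anal. Comput.} 3 (2015).

\bibitem{GJ} P. Gon\c calves and M. Jara. Nonlinear fluctuations of weakly
asymmetric interacting particle systems. \emph{Arch. Ration. Mech. Anal.} 212
(2014).

\bibitem{GRSS} S. Groathouse, F. Rassoul-Agha, T. Sepp\"al\"ainen and
E. Sorensen. Jointly invariant measures for the Kardar--Parisi--Zhang
equation. \emph{Ann. Probab.} 53 (2025).

\bibitem{GP} M. Gubinelli and N. Perkowski. Energy solutions of KPZ are unique.
\emph{J. Amer. Math. Soc.} 31 (2018); arXiv:1508.07764.

\bibitem{HHK} M. Hadac, S. Herr and H. Koch. Well-posedness and scattering for
the KP-II equation in a critical space. \emph{Ann. Inst. H. Poincar\'e Anal.
Non Lin\'eaire} 26 (2009).

\bibitem{HST} S. Herr, R. Schippa and N. Tzvetkov. The Cauchy problem for the
periodic Kadomtsev--Petviashvili--II equation below $L^2$. arXiv:2407.12222.

\bibitem{JRS} C. Janjigian, F. Rassoul-Agha and T. Sepp\"al\"ainen. Ergodicity
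and synchronization of the Kardar--Parisi--Zhang equation. arXiv:2211.06779.

\bibitem{KMV} R. Killip, J. Murphy and M. Visan. Invariance of white noise for
KdV on the line. \emph{Invent. Math.} 222 (2020).

\bibitem{KV} R. Killip and M. Visan. KdV is well-posed in $H^{-1}$.
\emph{Ann. of Math.} 190 (2019).

\bibitem{Mar} B. Marcus. The horocycle flow is mixing of all degrees.
\emph{Invent. Math.} 46 (1978).

\bibitem{Mat} V. B. Matveev. Darboux transformation and explicit solutions of
the Kadomtcev--Petviaschvily equation, depending on functional parameters.
\emph{Lett. Math. Phys.} 3 (1979).

\bibitem{Miwa} T. Miwa. On Hirota's difference equations.
\emph{Proc. Japan Acad. Ser. A} 58 (1982).

\bibitem{Mix} Mixing of the white noise KdV flow on the line. Preprint,
arXiv:2612.17147.

\bibitem{OW} N. O'Connell and J. Warren. A multi-layer extension of the
stochastic heat equation. \emph{Comm. Math. Phys.} 341 (2016).

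\bibitem{OY} N. O'Connell and M. Yor. Brownian analogues of Burke's theorem.
\emph{Stochastic Process. Appl.} 96 (2001).

\bibitem{QR} J. Quastel and D. Remenik. KP governs random growth off a
1-dimensional substrate. \emph{Forum Math. Pi} 10 (2022).

\bibitem{QV} J. Quastel and B. Valk\'o. KdV preserves white noise.
\emph{Comm. Math. Phys.} 277 (2008).

\bibitem{Ryz} V. V. Ryzhikov. Skew products and multiple mixing of dynamical
systems. \emph{Russian Math. Surveys} 49 (1994).

\bibitem{Shi} T. Shiga. Two contrasting properties of solutions for
one-dimensional stochastic partial differential equations.
\emph{Canad. J. Math.} 46 (1994).

\end{thebibliography}

\end{document}
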